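# Augmentation Problems and the Shape of the Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted tree augmentation problem asks for a lightest set of links, chosen from a list with nonnegative integer weights, that makes a given tree on $n$ nodes 2-edge-connected. The nodes of degree at least three form a smaller tree, the *skeleton*. Let $\sigma$ be the number of its subtrees and $k$ the number of its leaves. We give a randomized exact algorithm whose running time is $\sigma$ times a polynomial in $n$ and the largest weight. We also give a randomized $(1+\varepsilon)$-approximation whose running time is $2^{O(k/\varepsilon^3)}$ times a polynomial in the input length.

Assuming nonuniform forms of ETH and Gap-ETH that hold at all large input sizes, we then classify every class of trees. A class admits a randomized fully polynomial approximation scheme if and only if $\sigma\le n^{O(1)}$. It admits a randomized polynomial-time approximation scheme if and only if $k=O(\log n)$. The classification remains valid when the skeleton is confined to a prescribed subtree outside which the links satisfy the bipartiteness condition of Conforti, Galluccio and Proietti. Under randomized SETH, the factor $\sigma$ in the exact algorithm cannot be reduced to $\sigma^{1-\eta}$.

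## 1. Introduction

In an augmentation problem the network already exists, and only the new links are to be chosen. It is therefore natural to ask which networks are easy to augment, whatever the available links and their prices. We study this question for the problem of making a connected graph 2-edge-connected. After contracting the 2-edge-connected components the graph is a tree, and we must cover its edges by the tree paths of a lightest set of links.

The problem is NP-hard already for trees of diameter four [13], and it is APX-hard [17]. The ratio 2 of Frederickson and JáJá [13] stood for forty years. Adjiashvili [1] improved it for bounded weights. For arbitrary weights, Traub and Zenklusen [25] reached $1.5+\varepsilon$, and Cohen-Addad, Drygala, Klein and Svensson [7] reached 1.49. Alimi, Byrka and Mömke [3] showed that the covering relaxation has integrality gap below 2.

Less is known about where tractability ends. Conforti, Galluccio and Proietti [8] set out to locate the source of the hardness. To every *junction*, that is, every node of degree at least three, they attached a graph that records how links pass through it. They proved that the constraint matrix is a network matrix exactly when all these graphs are bipartite, in which case a min-cost circulation solves the problem. Fiorini, Groß, Könemann and Sanità [12] solved the instances in which every link passes through the root or joins a node to an ancestor. Trees of diameter at most three reduce to edge cover, and trees with $p$ leaves can be handled in time $4^p$ times a polynomial; see Nutov [22]. The problem is also fixed-parameter tractable in the number of links used [21, 16], a number that is at least $p/2$. None of these results applies to all instances on a long caterpillar, and we know of no earlier polynomial algorithm for that case, even with unit weights.

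We give a classification of all classes of trees. The junctions form a tree, the *skeleton*, with $\sigma$ subtrees and $k$ leaves. Weights are nonnegative integers, $W$ is an upper bound on them, and $L$ is the input length. We give three randomized algorithms:

- an exact algorithm with running time $\sigma\,(nW)^{O(1)}$;
- a $(1+\varepsilon)$-approximation with running time $\sigma\,(L/\varepsilon)^{O(1)}$;
- a $(1+\varepsilon)$-approximation with running time $2^{O(k/\varepsilon^3)}L^{O(1)}$.

In the other direction, *every* tree can encode every 3-CNF formula whose size is at most a small constant times $\log\sigma$. Under the nonuniform hypotheses (H1) and (H2) of Section 7, any class of trees therefore falls into exactly one row of the following table. The class need not be closed under any operation.

| Class of trees | Randomized approximability | Example |
|---|---|---|
| $\sigma\le n^{O(1)}$ | fully polynomial scheme | caterpillars; trees with $O(\log n)$ junctions |
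| $k=O(\log n)$, $\sigma$ not polynomially bounded | polynomial-time scheme, but no fully polynomial one | $\log n$ caterpillars with $\Theta(n/\log n)$ junctions each, joined at one end |
| $k/\log n$ unbounded | no polynomial-time scheme | complete binary trees |

The junction condition of [8] sharpens all of this. The skeleton need only be taken inside a subtree that contains the non-bipartite junctions, and the classification stays exact. We also show that the linear dependence on $\sigma$ is optimal under the randomized Strong Exponential Time Hypothesis (SETH). Finally, instances with a bounded number of non-bipartite junctions can be solved deterministically in polynomial time.

Several tools come from earlier work. The orientation of the tree and the view of surplus coverage as a flow are from [8]. Random evaluation of Pfaffians goes back to [18], and to [6] in pseudo-polynomial form. Cancellation in characteristic two is used as in [5, 9], and our optional vertices play the part of Valiant's omittable nodes [26]. Paying separately for heavily covered edges is an idea of [1]. The aim of proving a lower bound for every class follows Marx [20].

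Section 2 fixes the terminology. Sections 3 and 4 turn the problem into a constrained matching problem and solve it. Section 5 contains the approximation scheme. Section 6 encodes formulas in trees, and Section 7 proves the classification. Section 8 treats the case of few non-bipartite junctions.

## 2. Basic definitions

An *instance* consists of a tree $T=(V,E)$ with $n\ge2$ nodes, a graph $G=(V,F)$ whose edges are called *links*, and weights $w:F\to\{0,1,\dots,W\}$, where $W\ge1$. A link may be parallel to an edge of $T$. Among parallel links we keep only a lightest one, so $|F|\le n^2$. Logarithms are to base 2.

A link $f$ *covers* the edges of the path $P_f$ of $T$ between its ends. For $A\subseteq E$, let $\mathrm{opt}(A)$ be the least weight of a set of links covering $A$. A *cover* is a set of links covering $E$. We assume that $F$ is a cover, and we seek a cover of weight $\mathrm{opt}=\mathrm{opt}(E)$. Our randomized algorithms always return a cover, and they meet their guarantee with probability at least $2/3$.

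For a node $v$, the graph $G_v$ of [8] has the edges of $T$ at $v$ as its nodes. Two of them are adjacent if some link covers both. We call $v$ *odd* if $G_v$ is not bipartite. Only a junction can be odd. The next lemma is a local form of the orientation in [8, Theorem 5.1].

**Lemma 2.1.** *The tree $T$ can be oriented in polynomial time so that, whenever a path $P_f$ has an interior node $v$ that is not odd, one of its two edges at $v$ enters $v$ and the other leaves $v$.*

*Proof.* Root $T$ and proceed downwards. At a node $v$ that is not odd, direct one colour class of $G_v$ towards $v$ and the other away from $v$. One of the two ways of doing this agrees with the orientation of the parent edge. At an odd node, orient the remaining edges arbitrarily. ∎

A *shape* is a pair $(T,C)$, where $C$ is a nonempty subtree of $T$. An instance on $T$ *has shape* $(T,C)$ if all its odd junctions lie in $C$, and we then call $C$ a *core*. Every instance on $T$ has shape $(T,T)$, so classes of trees are special classes of shapes.

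The nodes of the *skeleton* $K$ of a shape are the junctions of $T$ that lie in $C$. Two of them are adjacent if the path between them contains no other junction, and that path is then a *segment*. If $C$ contains no junction, $K$ is an arbitrary single node of $C$. Let $\sigma$ be the number of nonempty subtrees of $K$, and let $k$ be the number of its nodes of degree at most one. Then
$$2^{k-1}\le\sigma\le n^k .$$
The first inequality follows by deleting sets of leaves. The second holds because a subtree has at most $k$ leaves and is determined by them.

The smallest core can be computed from the instance, and it minimizes both $\sigma$ and $k$. In Sections 3–5 we assume without loss of generality that $C$ is the smallest subtree containing the nodes of $K$.

A *branch* is a component of $T-V(C)$ together with the edge that joins it to $C$. The end of this edge in $C$ is the *root* of the branch, and it is a node of $K$. In the orientation of Lemma 2.1, the edges of any $P_f$ inside a branch form a directed path.

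The *restriction* of an instance to $A\subseteq E$ is obtained by contracting the edges outside $A$. Its optimum is $\mathrm{opt}(A)$.

**Lemma 2.2.** *The image of a core in a restriction is a core of the restriction.*

*Proof.* All edges at a node $v$ outside the image of $C$ come from one branch. Directed paths remain directed under contraction. Hence the edges entering $v$ and those leaving $v$ form a bipartition of $G_v$. ∎

We use the following known rounding result. It is obtained by splitting links at least common ancestors; see [8, Section 8], [3, Section 1] and [22, Lemma 1].

**Lemma 2.3.** *For $A\subseteq E$, one can find in polynomial time a set of links covering $A$ whose weight is at most twice the least weight of a fractional cover of $A$. In particular, if $X\subseteq F$ covers every edge of $A$ at least $1/\varepsilon$ times, then $\mathrm{opt}(A)\le2\varepsilon\,w(X)$.*

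## 3. Augmentation as matching

We construct an edge-weighted graph $\Gamma$. Each of its vertices is *located* at a node of $K$, and some vertices are declared *optional*. A matching is *admissible* if it saturates all vertices that are not optional. An edge of $\Gamma$ *crosses* the edges of $K$ on the path between the locations of its ends. An admissible matching is *feasible* if every edge of $K$ is crossed by one of its edges.

A link is *short* if both its ends are interior nodes of the same segment, and *long* otherwise. Orient $T$ by Lemma 2.1. The graph $\Gamma$ is built in four steps.

**(a)** For every arc $(y,z)$ of a branch, create a *sink at $y$* and a *source at $z$*. Both belong to this branch and are located at its root.

**(b)** For every long link $f=yz$, create a path $p_y\,p'_y\,p'_z\,p_z$ on four new vertices. Its middle edge has weight $w(f)$ and its outer edges have weight 0. We call $p_z$ the *port of $f$ at $z$*. The vertex $p'_z$ has the same location as $p_z$. There are three cases, and the end $y$ is treated in the same way.

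- If $z$ is a node of $K$, the port is optional and is located at $z$.
- If $z$ is interior to a segment, then $P_f$ contains exactly one end of that segment. The port is optional and is located at that end.
- If $z\notin V(C)$, the port belongs to the branch of $z$ and is located at its root. It is a source at $z$ if the edge of $P_f$ at $z$ leaves $z$, and a sink at $z$ otherwise.

**(c)** Consider a branch with root $u$. Join a source at $y$ to a sink at $z$ by an edge of weight 0 whenever the branch contains a directed path from $y$ to $z$. A source at $y$ is optional if there is a directed path from $y$ to $u$. A sink at $z$ is optional if there is a directed path from $u$ to $z$. Paths of length zero are allowed.

**(d)** Consider a segment with ends $u,v$, and interior nodes $y,z$ of it. Join every port at $y$ located at $u$ to every port at $z$ located at $v$. The weight of this edge is the least weight of a set of short links covering those edges of the segment that lie neither between $u$ and $y$ nor between $z$ and $v$. If there is no such set, the edge is omitted.

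The weights in (d) are optima of interval covering problems, so $\Gamma$ can be built in polynomial time.

Given a set $X$ of links, call the vertices created in (a) and the ports of the links in $X$ *active*.

**Lemma 3.1.** *A set $X$ covers a branch if and only if the active vertices of that branch have a matching, made of edges of type (c), that saturates those which are not optional.*

*Proof.* Let $u$ be the root. For an arc $a$ of the branch, let $s(a)$ be the number of links of $X$ covering $a$, minus one. For a node $z\ne u$, let $d(z)$ be the number of active sources at $z$ minus the number of active sinks at $z$.

The net outflow of $s$ at $z$ is $d(z)$. Indeed, links passing through $z$ contribute zero, links ending at $z$ are accounted for by their ports, and the constant $-1$ is accounted for by the vertices of (a). Since the branch is a tree, $s$ is the only function with these net outflows. The branch is covered if and only if $s\ge0$.

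(Sufficiency) Given the matching, send one unit along the directed path of each matched pair. Send one unit from each unmatched active source to $u$, and one from $u$ to each unmatched active sink. The resulting flow is nonnegative and has net outflow $d(z)$ at every $z\neq u$. It therefore equals $s$.

(Necessity) Let $s\ge0$. At each $z\ne u$, match active sources with active sinks until only $|d(z)|$ vertices of one kind remain. Decompose $s$ into directed unit paths from nodes of positive net outflow to nodes of negative net outflow. The ends of these paths other than $u$ correspond bijectively to the remaining vertices. A path avoiding $u$ gives a matching edge. A path with one end at $u$ shows that the vertex at its other end is optional. The vertices at $u$ are optional as well. ∎

**Theorem 3.2.** *The least weight of a feasible matching of $\Gamma$ is $\mathrm{opt}$. A feasible matching can be converted in polynomial time into a cover of no greater weight.*

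*Proof.* We first observe that the middle edge of a long link $f$ crosses an edge of $K$ if and only if $f$ covers the whole corresponding segment. If an end of $f$ is interior to the segment, neither statement holds. Otherwise each end of $f$ lies on the same side of the segment as the location of its port, and the two statements are equivalent.

Let $J$ be a feasible matching. Let $X$ consist of the long links whose middle edges are in $J$, together with the short links that define the weights of the edges of type (d) in $J$. If a long link is not in $X$, both its outer edges are in $J$. Hence the edges of types (c) and (d) in $J$ join active vertices, and $X$ covers every branch by Lemma 3.1.

Each edge $uv$ of $K$ is crossed by a middle edge or by an edge of type (d). In the first case, one link of $X$ covers the segment. In the second case, the links of the two ports cover the parts from $u$ to $y$ and from $z$ to $v$, and short links cover the rest. Thus $X$ is a cover and $w(X)\le w(J)$.

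Conversely, let $X$ be a cover. Take the middle edges of its long links, the outer edges of all other long links, and the matchings given by Lemma 3.1. This is an admissible matching. Suppose that it does not cross the edge $uv$ of $K$. Then no link of $X$ covers the whole segment.

The edge of the segment at $u$ is therefore covered by a long link of $X$ that has a port at an interior node $y$, located at $u$. Choose such a port with $y$ farthest from $u$, and choose a port at a node $z$ symmetrically for $v$. The edges of the segment left uncovered by these two links can be covered in $X$ only by short links. Add the edge of type (d) between the two ports, and charge its weight to the short links of $X$ in this segment. Doing so for every such segment gives a feasible matching of weight at most $w(X)$. ∎

## 4. Matchings and Pfaffians

We work over fields of characteristic two. Introduce an indeterminate $\xi_g$ for each edge $g$ of $\Gamma$, and one more indeterminate $t$. The *monomial* of a matching $J$ is $t^{w(J)}\prod_{g\in J}\xi_g$.

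For a subtree $R$ of $K$, let $\Gamma_R$ be the subgraph induced by the vertices located in $R$. Let $\mu_R$ be the sum of the monomials of the admissible matchings of $\Gamma_R$.

**Lemma 4.1.** *The polynomial $\mu_R$ can be evaluated in polynomial time at any point over a finite field of characteristic two.*

*Proof.* If $\Gamma_R$ has an odd number of vertices, add an isolated optional vertex. Let $B$ be the symmetric matrix with zero diagonal whose entry $B_{ab}$, for $a\neq b$, is the sum of two terms. The first is $\xi_{ab}t^{w(ab)}$ if $ab$ is an edge, and 0 otherwise. The second is 1 if $a$ and $b$ are both optional, and 0 otherwise.

Expand the Pfaffian of $B$, which has no signs in characteristic two. Each term consists of an admissible matching and a pairing of its unsaturated vertices. If there are $2i$ unsaturated vertices, the number of pairings is $1\cdot3\cdots(2i-1)$, which is odd. Hence $\mu_R=\operatorname{Pf}B$, and its value is the unique square root of the value of $\det B$. ∎

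Root $K$ at a node $r$, and let $K_v$ be the subtree formed by $v$ and its descendants. Let $\Phi_v$ be the sum of the monomials of the admissible matchings of $\Gamma_{K_v}$ that cross every edge of $K_v$. Thus $\Phi_r$ enumerates the feasible matchings. For a subtree $R$, let $\partial R$ be the set of nodes outside $R$ whose parent is in $R$.

**Lemma 4.2.** *For every node $v$ of $K$,*
$$\Phi_v=\sum_{R}\ \mu_R\prod_{u\in\partial R}\Phi_u, \tag{1}$$
*where $R$ ranges over the subtrees of $K$ with top node $v$.*

*Proof.* Let $D\subseteq E(K_v)$. An admissible matching of $\Gamma_{K_v}$ crosses no edge of $D$ exactly when it is a union of admissible matchings of the graphs $\Gamma_R$, one for each component $R$ of $K_v-D$. Consider
$$\sum_{D\subseteq E(K_v)}\ \prod_{R\text{ component of }K_v-D}\mu_R . \tag{2}$$
A matching that leaves exactly $i$ edges of $K_v$ uncrossed is counted $2^i$ times in (2). Hence (2) equals $\Phi_v$.

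Now group the terms of (2) according to the component $R$ that contains $v$. Once $R$ is fixed, the sets $D\cap E(K_u)$ for $u\in\partial R$ vary independently. Summing over each of them gives the expression (2) for $u$, which is $\Phi_u$. ∎

**Theorem 4.3.** *For instances of shape $(T,C)$ there are randomized algorithms that find*

1. *an optimal cover in time $\sigma\,(nW)^{O(1)}$;*
2. *a cover of weight at most $(1+\varepsilon)\,\mathrm{opt}$ in time $\sigma\,(L/\varepsilon)^{O(1)}$, for $0<\varepsilon<1$.*

*Proof.* Let $m$ be the number of edges of $\Gamma$, and let $\Delta\le n^{O(1)}W$ be their total weight. Take the smallest field of characteristic two with more than $\max\{\Delta,\,3m(m+1)\}$ elements. Give the $\xi_g$ independent uniform values in it.

For a given value of $t$, evaluate (1) from the leaves of $K$ upwards. Every subtree of $K$ is used exactly once, and the subtrees can be listed with polynomial delay. Doing this for $\Delta+1$ values of $t$ and interpolating, we obtain $\Phi_r$ as a polynomial in $t$.

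Before substitution, the coefficient of $t^i$ is a polynomial of degree at most $m$ in the $\xi_g$. It is nonzero exactly when there is a feasible matching of weight $i$. By the Schwartz–Zippel lemma [24], the least exponent that we find is the least weight of a feasible matching, except with probability at most $1/(3(m+1))$.

Now examine the edges of $\Gamma$ one at a time, using fresh random values, and delete an edge whenever its deletion leaves this least weight unchanged. With probability at least $2/3$ all $m+1$ computations are correct, and the remaining edges then form a lightest feasible matching. Theorem 3.2 converts it into an optimal cover. If the procedure fails to produce a cover, we return $F$.

For the second part, use Lemma 2.3 to compute a cover of weight $\omega\le2\,\mathrm{opt}$. If $\omega=0$, return it. Otherwise delete the links heavier than $\omega$, which keeps $C$ a core. Apply the first part with weights $\lfloor 2n^2w(f)/(\varepsilon\omega)\rfloor$. The rounding error on any set of links is at most $\varepsilon\omega/2\le\varepsilon\,\mathrm{opt}$. ∎

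If the odd junctions lie on one path, we may take this path as the core, and then $\sigma\le n^2$. This includes every instance on a caterpillar.

## 5. An approximation scheme

A skeleton with few leaves may still have many subtrees, because its paths may be long. We show that, at a small loss, the instance splits into a cheap part, a part with a small skeleton, and parts whose cores are paths.

Fix $0<\varepsilon<1$. By Theorem 4.3 we may assume $k\ge2$, so $C$ has $k$ leaves. The nodes whose degree in $C$ is not 2 divide $C$ into fewer than $2k$ paths, called *trunks*. The *region* of a trunk consists of its edges and of the branches rooted at its interior nodes. Different regions share no edge.

Compute a cover $Y$ with $w(Y)\le2\,\mathrm{opt}$. We may assume $w(Y)>0$. The *charge* of a node is the total weight of the links of $Y$ that end there. Put $\tau=\varepsilon^3w(Y)/k$.

**Lemma 5.1.** *One can find in polynomial time $O(k/\varepsilon^3)$ nodes, called posts, and a partition of $E$ into $O(k/\varepsilon^3)$ subtrees, called clusters, with the following properties.*

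1. *The ends of all trunks are posts.*
2. *Each cluster contains one or two posts. If it contains two, both are leaves of the cluster.*
3. *The other nodes of a cluster, called its inner nodes, lie in no other cluster and have total charge at most $2\tau$.*

*Proof.* Root $T$ at an end of a trunk. Proceeding upwards, define the residual charge of a node as its charge plus the residual charges of its unmarked children. Mark the node if this exceeds $\tau$. The total charge is $2w(Y)$, so at most $2k/\varepsilon^3$ nodes are marked. Mark also the ends of all trunks. The posts are the marked nodes and their pairwise least common ancestors, which at most doubles their number.

Each component of $T$ minus the posts has charge at most $\tau$. It is adjacent to one post above it and, since the posts are closed under least common ancestors, to at most one post below it.

A component adjacent to two posts forms a cluster together with its two attaching edges. An edge joining two posts also forms a cluster. Each cluster of these two kinds is determined by its lower post. At each post, group the components adjacent only to that post, with their attaching edges, into clusters of inner charge at most $2\tau$. This can be done greedily so that all but one have inner charge greater than $\tau$. The bound on the number of clusters follows. ∎

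The *spine* of a cluster is the edge set of the path between its posts; a cluster with one post has no spine. The remaining edges of the cluster form its *fringe*. Spines and fringes are called *atoms*.

One side of every fringe edge consists only of inner nodes of its cluster. This has three consequences. Every trunk is a union of spines. A link that covers a fringe edge has an end at an inner node of that cluster. Finally, every fringe can be covered by links of $Y$ of total weight at most $2\tau$.

A partition of the atoms into three classes $A_*,A_0,A_1$ is *proper* if it satisfies two conditions:

- whenever the spine of a cluster lies in $C$, its spine and its fringe are not both in $A_0$;
- every atom of $A_1$ lies in a region.

We identify each class with its set of edges, and write $A_Q$ for the part of $A_1$ in the region of the trunk $Q$.

**Lemma 5.2.** *There is a proper partition with*
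$$\mathrm{opt}(A_*)\le122\,\varepsilon\,\mathrm{opt}\qquad\text{and}\qquad \mathrm{opt}(A_0)+\sum_Q\mathrm{opt}(A_Q)\le(1+24\varepsilon)\,\mathrm{opt}.$$

*Proof.* Let $X$ be an optimal cover. Call an edge *thin* if fewer than $1/\varepsilon$ links of $X$ cover it. On each trunk that has thin edges, call the first and the last of them *gates*. There are at most $4k$ gates. If a trunk $Q$ has two distinct gates, let $T_Q$ be the component of $T$ minus the gates that lies between them. Otherwise let $T_Q$ be empty. The edges of $T_Q$ belong to the region of $Q$.

A cluster containing a gate is a *gate cluster*. Any other cluster either lies in some $T_Q$, and is then a *middle cluster*, or is disjoint from all the $T_Q$, and is then an *outer cluster*.

*Leaders.* For every spine we choose one or two links of $X$ as its *leaders*. If some link of $X$ covers the whole spine, one such link is the only leader. Otherwise, for each of the two posts, take a link of $X$ that covers a longest part of the spine starting at that post. These two leaders are called *partners*. In this second case, the links of $X$ with both ends at inner nodes of the cluster are the *local links* of the spine.

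A link that covers an edge of a spine, and has an end that is not an inner node of that cluster, covers a part of the spine starting at a post. Hence every spine is covered by its leaders and its local links. Each of two partners has exactly one end at an inner node of their cluster, so every link has at most two partners. The path of a local link contains no post, so a local link is never a leader.

*A small set of links.* The *seeds* are the links of $X$ that cover a gate, together with the leaders of the gate clusters. There are at most $4k/\varepsilon+8k\le12k/\varepsilon$ seeds. Call a link of $X$ *heavy* if its weight exceeds $\varepsilon^2\mathrm{opt}/k$. At most $k/\varepsilon^2$ links are heavy.

Let $Z$ be the smallest set that contains the seeds and every heavy partner of each of its members. Then $|Z|\le13k/\varepsilon^2$. Let $Z'$ be the set of links outside $Z$ that have a partner in $Z$.

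The graph of the partner relation has maximum degree at most two. Each component of its subgraph induced by $Z$ contains a seed and has at most two neighbours outside $Z$. Hence $|Z'|\le24k/\varepsilon$. No link of $Z'$ is heavy, so
$$w(Z')\le24\,\varepsilon\,\mathrm{opt}. \tag{3}$$
Call a cluster *touched* if it is a gate cluster or if a link of $Z$ ends at one of its inner nodes. At most $4k+2|Z|\le30k/\varepsilon^2$ clusters are touched.

*The partition.* Assign the atoms as follows.

| Cluster | Spine | Fringe |
|---|---|---|
| gate | $A_0$ | $A_*$ |
| middle | $A_0$ if it has a leader in $Z$, otherwise $A_1$ | $A_*$ if touched, otherwise $A_1$ |
| outer | $A_*$ if it lies in $C$, otherwise $A_0$ | $A_*$ if touched, otherwise $A_0$ |

This partition is proper. Every thin edge of $C$ is a gate or lies in some $T_Q$, so the spines in $A_*$ have no thin edge. Lemma 2.3 gives
$$\mathrm{opt}(A_*)\le2\varepsilon\,\mathrm{opt}+\frac{30k}{\varepsilon^2}\cdot2\tau\le122\,\varepsilon\,\mathrm{opt}.$$

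*Covering the other classes.* Let $X_Q$ consist of the links of $X\setminus Z$ whose paths lie in $T_Q$, except for the local links of spines in $A_0$. The sets $X_Q$ are disjoint. Put
$$X_0=\Bigl(X\setminus\bigcup_QX_Q\Bigr)\cup Z'.$$
By (3), it suffices to show that $X_0$ covers $A_0$ and that each $X_Q$ covers $A_Q$.

No link of any $X_Q$ covers an edge of an outer cluster, so $X_0$ covers the outer clusters. Every other atom of $A_0$ is a spine with a leader in $Z$. All its leaders lie in $Z\cup Z'\subseteq X_0$, and its local links lie in $X_0$ by definition. Thus $X_0$ covers $A_0$.

A link of $X\setminus Z$ covers no gate. If it covers an edge of $T_Q$, its whole path therefore lies in $T_Q$.

Consider a spine in $A_Q$. Its leaders are neither in $Z$ nor local, so they belong to $X_Q$. Its local links cover no gate and are not leaders, so they lie outside $Z$ and also belong to $X_Q$.

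Finally, consider a fringe in $A_Q$, and let $f\in X$ cover one of its edges. Then $f$ ends at an inner node of this untouched middle cluster, so $f\notin Z$. If $f$ were a local link of a spine in $A_0$, that spine would belong to the same cluster. It would have two leaders, one of them in $Z$, and the cluster would be touched. Hence $f\in X_Q$. ∎

**APPROXIMATION SCHEME**

**Input:** An instance of shape $(T,C)$ and a number $\varepsilon$.

1. Compute $Y$ and the clusters of Lemma 5.1.
2. For every proper partition of the atoms:
   - 2a. cover $A_*$ by Lemma 2.3;
   - 2b. cover $A_0$ and each $A_Q$ by applying Theorem 4.3(2) to the corresponding restriction;
   - 2c. form the union of the sets of links found.

**Output:** The lightest union formed in step 2c.

**Theorem 5.3.** *For instances of shape $(T,C)$ and $0<\varepsilon<1$, there is a randomized algorithm that finds a cover of weight at most $(1+\varepsilon)\,\mathrm{opt}$ in time $2^{O(k/\varepsilon^3)}L^{O(1)}$.*

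*Proof.* Every union formed in step 2c is a cover. Repeat each call in step 2b $O(\log n)$ times and keep the best result. With probability at least $2/3$, all the calls for the partition of Lemma 5.2 then succeed. In that case the output has weight at most
$$244\,\varepsilon\,\mathrm{opt}+(1+\varepsilon)(1+24\varepsilon)\,\mathrm{opt}\le(1+293\,\varepsilon)\,\mathrm{opt}.$$
Dividing $\varepsilon$ by 293 gives the stated ratio.

There are $2^{O(k/\varepsilon^3)}$ partitions, so it remains to bound $\sigma$ in each call. By Lemma 2.2 we may use the image of $C$ as a core. In the restriction to $A_Q$ this image is a path, so $\sigma\le n^2$.

In the restriction to $A_0$, let $v$ be a node of the image of $C$ that is not the image of a post. Its preimage consists of inner nodes of one cluster and includes a node of $C$. That node lies on the spine of the cluster, and the spine lies in $C$. The spine was not contracted, for otherwise the preimage would contain a post. Since the partition is proper, the fringe was contracted, and so $v$ has degree 2.

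Thus every junction in the image of $C$ is the image of a post. The skeleton of the restriction has $O(k/\varepsilon^3)$ nodes, and hence $2^{O(k/\varepsilon^3)}$ subtrees. ∎

## 6. Formulas inside trees

Say that a shape $(T,C)$ *contains* a tree $T'$ if $T'$ is obtained from $T$ by contracting edges, and every edge that is kept has an end in $C$.

**Lemma 6.1.** *Suppose that $(T,C)$ contains $T'$. Given the contraction, every instance on $T'$ can be transformed in polynomial time into an instance of shape $(T,C)$ with the same optimum. The only new weight is 0.*

*Proof.* Every node of $T'$ is incident with a kept edge. It can therefore be represented by a node of its preimage that lies in $C$ or is adjacent to $C$. Place the links between these representatives, and add a link of weight 0 parallel to each contracted edge. The optimum does not change. All interior nodes of the link paths lie in $C$, so no junction outside $C$ is odd. ∎

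A *comb* of length $\ell\ge1$ is a path $v_0v_1\dots v_\ell$ with one pendant edge at each of $v_1,\dots,v_{\ell-1}$ and two at $v_\ell$. A *bouquet* is obtained from disjoint combs by identifying their nodes $v_0$.

**Lemma 6.2.** *Every shape with $\sigma>1$ contains a bouquet with at least $k-1$ combs. It also contains a bouquet whose comb lengths satisfy $\prod_i(\ell_i+1)\ge\sigma^{1/5}$. Both can be found in polynomial time.*

*Proof.* Root $K$ and $T$ at the same node. Call a family of nontrivial downward paths of $K$ *independent* if no edge of one path is equal to, or an ancestor of, an edge of another.

An independent family yields a bouquet with the same lengths. For a path $u_0\dots u_\ell$ of the family, keep one edge of each of its segments. Keep one further downward edge of $T$, outside these segments, at each of the junctions $u_1,\dots,u_{\ell-1}$, and keep two downward edges at $u_\ell$. After doing this for all the paths, contract every other edge.

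Let $k'\ge k-1$ be the number of childless nodes of $K$. The edges entering them form an independent family, which proves the first claim.

Let $\rho$ be the maximum of $\prod_i(\ell_i+1)$ over all independent families. Then $\rho\ge2^{k'}$. A maximizing family can be found by dynamic programming. At and below an edge $e$, one takes either a longest downward path starting with $e$, or the union of the best families for the child edges of $e$.

Split $K$ at its root and at its nodes with at least two children. This gives fewer than $2k'$ downward paths, each with fewer than $\rho$ edges. So $K$ has at most $2k'\rho\le\rho^2$ nodes.

A subtree of $K$ is determined by its top node and by the set of edges that leave it downwards. None of these edges is an ancestor of another. They therefore lie on distinct paths of the splitting, and these paths form an independent family. There are at most $2^{2k'}\le\rho^2$ choices for the family, and then at most $\rho$ choices for the edges. Hence $\sigma\le\rho^5$. ∎

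All clauses below are nonempty. Call a CNF formula *simple* if each clause has at most three literals, and each variable occurs at most twice positively and at most once negatively. Its *size* is the number of variables plus the number of clauses.

Our first construction uses many short combs. It is a variant of the reductions in [13, 17].

**Lemma 6.3.** *Let $\varphi$ be a simple formula with $p$ variables and $q$ clauses. On a contraction of any bouquet with at least $p+q$ combs, one can build in polynomial time an instance with weights in $\{1,2,3\}$ and with the following properties.*

1. *If $\varphi$ is satisfiable, then $\mathrm{opt}=4p+q$.*
2. *If every assignment violates at least $d$ clauses, then $\mathrm{opt}\ge4p+q+d/3$.*

*Proof.* Contract the bouquet to a tree with a centre $o$, a leaf $z_c$ adjacent to $o$ for each clause $c$, and a node $v_x$ adjacent to $o$ for each variable $x$. Each $v_x$ carries two leaves $a_x$ and $b_x$.

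The *links of $x$* are $a_xb_x$, $a_xo$, $b_xo$ and $v_xo$, of weights 3, 2, 2 and 1, together with the following. Associate $a_x$ and $b_x$ with the positive occurrences of $x$, and $v_x$ with the negative one. For an occurrence in clause $c$, add a link from the associated node to $z_c$. Its weight is one more than that of the link from the same node to $o$.

Given a satisfying assignment, choose $a_xo$ and $b_xo$ for each true variable, and $a_xb_x$ and $v_xo$ for each false one. For each clause $c$, pick a true occurrence and redirect its link from $o$ to $z_c$. This is a cover of weight $4p+q$.

Now take any cover. For each of its links that ends at a leaf $z_c$, charge one unit to $c$. Charge all the remaining weight of the links of $x$ to $x$. Every clause receives at least 1, and every variable receives at least 4:

- If $a_xb_x$ is used, another link is needed to cover $ov_x$. The charge is 4 only if there is exactly one other link of $x$ and it starts at $v_x$. Set $x$ false.
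- If $a_xb_x$ is not used, links are needed at both $a_x$ and $b_x$. The charge is 4 only if no link starts at $v_x$. Set $x$ true.

If the charge of $x$ is 4 and a chosen link of $x$ ends at $z_c$, then $c$ is satisfied. In a cover of weight $4p+q+i$, at most $i$ variables have a larger charge. So at most $3i$ clauses are violated. ∎

Our second construction lets a comb of length $\ell$ carry about $\log\ell$ variables. Each edge along the comb excludes one pattern of truth values.

**Lemma 6.4.** *Let the variables of a CNF formula $\varphi$ be divided into $h$ groups. Suppose that group $i$ has at most $b_i$ variables, with at most $t_i$ occurrences in total. In time polynomial in $h$, the length of $\varphi$ and $\sum_it_i2^{b_i}$, one can build an instance with weights in $\{1,2\}$ and a number $\beta$ such that $\mathrm{opt}\le\beta$ if and only if $\varphi$ is satisfiable.*

*The tree consists of $h$ paths with a common end $o$, together with pendant leaves. Path $i$ has at most $t_i2^{b_i}$ edges. Each of its nodes other than $o$ carries at most $2t_i$ leaves, and $o$ carries at most $3\sum_it_i$ leaves.*

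*Proof.* We call the pendant leaves *pins*. Consider one group, with $b$ variables and literal occurrences $\lambda_1,\dots,\lambda_t$. For $0\le j\le t$, let $\Lambda_j\subseteq\{0,1\}^j$ be the set of values taken by $(\lambda_1,\dots,\lambda_j)$ under the $2^b$ assignments.

For $j\geq1$, call the vectors in $(\Lambda_{j-1}\times\{0,1\})\setminus\Lambda_j$ *forbidden*. Every vector of $\Lambda_{j-1}$ has an extension in $\Lambda_j$, so there are at most $t2^b$ forbidden vectors in all. A vector in $\{0,1\}^t$ belongs to $\Lambda_t$ if and only if it has no forbidden prefix.

List the forbidden vectors $\alpha^1,\dots,\alpha^m$ by nonincreasing length. The path of the group is $u_0u_1\dots u_m$, where $u_0=o$. Let $m_j$ be the number of forbidden vectors of length at least $j$.

For each $j$ we build a *wire*, which is a sequence of consecutive links. It starts at $u_{m_j}$, visits one or two new pins at each of $u_{m_j},u_{m_j-1},\dots,u_0$ in this order, and ends at $o$. Label its links alternately $1,0,1,\dots$

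For $1\le r\le m_j$, exactly one link of the wire covers $u_{r-1}u_r$. Choose the number of pins at $u_r$ so that this link has label $1-\alpha^r_j$. Choose the number of pins at $u_0$ so that the last link has label 1.

For each clause $c$, add a pin $z_c$ at $o$. For each occurrence in $c$, add a link from the last pin of its wire to $z_c$. We regard this link as a substitute for the last link of the wire. The weight of a link is the number of its ends that are pins, and $\beta$ is the total number of pins.

A cover has weight at most $\beta$ if and only if every pin is an end of exactly one of its links. In such a cover, wire $j$ contributes precisely the links of one label $y_j$, with the last link possibly replaced by its substitute.

The edge $u_{r-1}u_r$ is then covered if and only if $y_j\ne\alpha^r_j$ for some $j$ not exceeding the length of $\alpha^r$. Hence the whole path is covered if and only if $y\in\Lambda_t$, that is, if and only if $y$ comes from an assignment to the group. The edge at $z_c$ can be covered only by a substitute link, which requires $y_j=1$ for an occurrence in $c$. So a cover of weight at most $\beta$ gives a satisfying assignment.

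Conversely, a satisfying assignment determines a label for each wire. Taking the links with these labels, and using one substitute for each clause, gives a cover of weight $\beta$. ∎

**Theorem 6.5.** *Given any shape $(T,C)$ and any simple formula $\varphi$ of size $s$ with $1\le s\le(\log\sigma)/120$, one can build in polynomial time an instance of shape $(T,C)$ with weights in $\{0,1,2,3\}$ and a number $\beta$ such that $\mathrm{opt}\le\beta$ if and only if $\varphi$ is satisfiable.*

*Proof.* Take the second bouquet of Lemma 6.2. Let it have $h$ combs, and put $\rho=\prod_i(\ell_i+1)$. Then $s\le(\log\rho)/24$. If $h\ge(\log\rho)/12$, apply Lemmas 6.3 and 6.1.

Otherwise, the combs with $\ell_i<63$ contribute a factor of at most $64^h<\sqrt\rho$ to $\rho$. Contract them. For each remaining comb, put
$$b_i=\Bigl\lfloor\tfrac16\log(\ell_i+1)\Bigr\rfloor\ge\tfrac1{12}\log(\ell_i+1),\qquad t_i=3b_i .$$
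Then $\sum_ib_i\ge(\log\rho)/24\ge s$. So the variables can be divided into groups with at most $b_i$ variables and $t_i$ occurrences.

For every integer $b\ge1$ we have $9b(3b2^b+1)\le64^b-1$. Hence $\ell_i\ge3t_i(t_i2^{b_i}+1)$.

Suppose that path $i$ in Lemma 6.4 has $m$ edges. Divide the nodes $v_1,\dots,v_{\ell_i}$ of comb $i$ into $m+1$ runs of at least $3t_i$ consecutive nodes. Contract each run, merging the first one with the centre, and contract the pendant edges that are not needed. Doing this for every comb produces the tree of Lemma 6.4, and Lemma 6.1 completes the proof. ∎

## 7. The classification

An arbitrary class of trees may be undecidable, and its hard members may occur only at widely separated sizes. We therefore state the Exponential Time Hypothesis [14, 15] and its gap version [10, 19] for circuits and for all large sizes. These forms are stronger assumptions than the usual uniform ones.

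**(H1)** There is $\delta>0$ such that, for all large $s$, no circuit of size $2^{\delta s}$ decides the satisfiability of 3-CNF formulas with at most $s$ clauses.

**(H2)** There are $\delta,\gamma>0$ such that, for all large $s$, no circuit of size $2^{\delta s}$ distinguishes the satisfiable 3-CNF formulas with at most $s$ clauses from those in which every assignment violates at least $\gamma s$ clauses.

Both hypotheses carry over, with other constants, to simple formulas of size at most $s$. For (H1), replace the occurrences of each variable by distinct copies tied together by a cycle of implications, and negate copies where necessary. The size grows linearly. For (H2), first apply the linear-size gap-preserving reduction of [23], which bounds the number of occurrences of each variable. The cycles of implications then lose only a constant factor in the gap. From now on, $\gamma$ denotes the constant for simple formulas.

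**Theorem 7.1.** *Let $\mathcal S$ be any class of shapes, and consider the instances that have a shape in $\mathcal S$.*

1. *Assume (H1). The following are equivalent:*
   - *(a) $\sigma\le n^{O(1)}$ on $\mathcal S$;*
   - *(b) there is a randomized fully polynomial approximation scheme;*
   - *(c) the instances with weights in $\{0,1,2,3\}$ can be solved in randomized polynomial time.*
2. *Assume (H2). There is a randomized polynomial-time approximation scheme if and only if $k=O(\log n)$ on $\mathcal S$. If this condition fails, no randomized polynomial-time algorithm has ratio less than $1+\gamma/12$.*

*Proof.* (Sufficiency) Theorem 4.3 shows that (a) implies (b). Taking $\varepsilon=1/(4n^2)$ shows that (b) implies (c). If $k=O(\log n)$, Theorem 5.3 gives a polynomial-time scheme. No hypothesis is needed for these implications.

(Necessity) Suppose that (c) holds and (a) fails. For every $d$ there is then a shape in $\mathcal S$ with $\sigma\ge n^d$. Put $s=\lfloor(\log\sigma)/120\rfloor$. Then $n\le2^{120(s+1)/d}$, and $s$ tends to infinity with $d$.

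Fix this shape, and combine Theorem 6.5 with the algorithm of (c). Amplify the success probability and fix the random bits, as in [2]. This gives a circuit of size $n^a$ that decides all simple formulas of size at most $s$, where $a$ does not depend on $d$. Since $n^a\le2^{120a(s+1)/d}$, this contradicts (H1) for large $d$.

For the second part, suppose that for every $d$ there is a shape in $\mathcal S$ with $k\ge d\log n$. Put $s=k-1$. By Lemmas 6.1–6.3, each simple formula of size at most $s$ yields an instance of this shape and a threshold $\beta=4p+q\le4s$. If the formula is satisfiable, then $\mathrm{opt}=\beta$. If every assignment violates at least $\gamma s$ clauses, then
$$\mathrm{opt}\ge\beta+\gamma s/3\ge(1+\gamma/12)\,\beta .$$
An algorithm with ratio less than $1+\gamma/12$ distinguishes the two cases. As before, it gives circuits of size $n^a\le2^{a(s+1)/d}$, which contradicts (H2). ∎

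For classes closed under contraction, the middle case disappears and no exponential hypothesis is needed.

**Corollary 7.2.** *Let $\mathcal T$ be a class of trees closed under edge contraction, and take $C=T$. If $k$ is bounded on $\mathcal T$, there is a randomized fully polynomial approximation scheme. Otherwise, approximation within some constant greater than 1 is NP-hard on $\mathcal T$, even with weights in $\{1,2,3\}$.*

*Proof.* In the first case $\sigma\le n^k$, and Theorem 4.3 applies. In the second case, Lemma 6.2 shows that $\mathcal T$ includes all the trees used in Lemma 6.3. The gap problem for simple formulas is NP-hard, by the PCP theorem [4] and the reductions described above. ∎

The exponent of $\sigma$ in Theorem 4.3(1) is also best possible. The randomized form of SETH [14] asserts that for every $\eta>0$ there is a $q$ such that $q$-SAT on $\nu$ variables has no randomized algorithm with running time $2^{(1-\eta)\nu}\nu^{O(1)}$.

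**Theorem 7.3.** *Assume randomized SETH. For no $0<\eta<1$ is there a randomized exact algorithm with running time $\sigma^{1-\eta}n^{O(1)}$, even for $C=T$ and weights in $\{1,2\}$.*

*Proof.* Suppose that there is one with running time $\sigma^{1-\eta}n^a$. Fix an integer $h\ge\max\{2,\,2a/\eta\}$.

A $q$-CNF formula on $\nu$ variables without repeated clauses has $t=\nu^{O(q)}$ literal occurrences. Divide its variables into $h$ groups of size at most $b=\lceil\nu/h\rceil$, and apply Lemma 6.4. For fixed $q$, the resulting tree has $n\le2^{\nu/h}\nu^{O(1)}$ nodes.

All its junctions lie on the $h$ paths. Counting the subtrees of the union of these paths according to whether they contain $o$, we get
$$\sigma\le(t2^b+1)^h+n^2\le2^\nu\nu^{O(1)}.$$
The formula is thus decided in time $2^{(1-\eta/2)\nu}\nu^{O(1)}$ for every fixed $q$, a contradiction. ∎

## 8. Further extensions

The exact algorithm of Section 4 is randomized and pseudo-polynomial. Both restrictions can be removed when the number of odd junctions is bounded, even if the core contains many other junctions. The instances solved in [8] have no odd junction, and those solved in [12] have at most one.

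We use the following theorem of Edmonds and Johnson [11]. An integer program with equality constraints and bounds on the variables is solvable in polynomial time if its matrix is integral and the absolute values in each column sum to at most 2.

**Theorem 8.1.** *An instance with $j$ odd junctions can be solved deterministically in time $n^{O(j)}L^{O(1)}$.*

*Proof.* By [8] we may assume $j\ge1$. Let $C$ be the smallest core. Let $U$ consist of the odd junctions and the nodes of degree at least three in $C$. Then $U$ divides $C$ into fewer than $2j$ paths. Orient $T$ by Lemma 2.1, and divide the edges of each of these paths into two *classes* according to their direction along the path.

For each nonempty class $D$, guess an edge $e_D\in D$, a link $f_D$ covering it, and an integer $c_D$ between 1 and $|F|$. There are $n^{O(j)}$ guesses.

For an end $z$ of a link $f$, let $\theta_{fz}=1$ if the edge of $P_f$ at $z$ leaves $z$, and $\theta_{fz}=-1$ otherwise. For each guess, minimize $w^Tx$ over $x\in\{0,1\}^F$ and $y\in\{1,\dots,|F|\}^E$, subject to
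$$\sum_{e\text{ leaves }z}y_e-\sum_{e\text{ enters }z}y_e=\sum_{f\text{ ends at }z}\theta_{fz}\,x_f\qquad(z\in V\setminus U) \tag{4}$$
and, for every nonempty class $D$,
$$x_{f_D}=1,\qquad y_{e_D}=c_D,\qquad y_e\ge c_D\quad(e\in D).$$
Each variable appears in at most two equations of (4), with coefficients $\pm1$. The other constraints are bounds. So the theorem of [11] applies.

Let $M$ be the edge–link incidence matrix, so that $(Mx)_e$ is the number of chosen links covering $e$. By Lemma 2.1, the vector $y=Mx$ satisfies (4). An optimal cover is therefore feasible for the guess in which $e_D$ is a least covered edge of $D$, the number $c_D$ is its coverage, and $f_D$ belongs to the cover.

Conversely, let $(x,y)$ be feasible for some guess. Then $Mx-y$ has zero net outflow at every node outside $U$. Working inwards from the leaves, we see that it vanishes on all edges outside $C$, so these edges are covered. Conservation along the paths of $C$ then shows that $Mx-y$ is constant on each class. For $e\in D$ we obtain
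$$(Mx)_e=(Mx)_{e_D}+y_e-c_D\ge(Mx)_{e_D}\ge1 .$$
So $x$ is a cover, and the best solution over all guesses is optimal. ∎

We leave two questions open. The first is whether instances on caterpillars can be solved exactly in deterministic polynomial time when the weights are written in binary. The second is whether the factor $n^{O(j)}$ in Theorem 8.1 can be replaced by a function of $j$ alone.

## References

[1] D. Adjiashvili, Beating approximation factor two for weighted tree augmentation with bounded costs, *Proc. SODA* (2017).

[2] L. Adleman, Two theorems on random polynomial time, *Proc. FOCS* (1978) 75–83.

[3] M. Alimi, J. Byrka and T. Mömke, The Cut LP for weighted tree augmentation has integrality gap below two, arXiv:2612.37529 (2026).

[4] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, Proof verification and the hardness of approximation problems, *Journal of the ACM*, **45** (1998) 501–555.

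[5] A. Björklund, Determinant sums for undirected Hamiltonicity, *SIAM Journal on Computing*, **43** (2014) 280–299.

[6] P.M. Camerini, G. Galbiati and F. Maffioli, Random pseudo-polynomial algorithms for exact matroid problems, *Journal of Algorithms*, **13** (1992) 258–273.

[7] V. Cohen-Addad, M. Drygala, N. Klein and O. Svensson, A strong linear programming relaxation for weighted tree augmentation, arXiv:2603.29582 (2026).

[8] M. Conforti, A. Galluccio and G. Proietti, Augmentation problems and network matrices, Report R. 583, IASI-CNR, Roma (2003).

[9] M. Cygan, J. Nederlof, M. Pilipczuk, M. Pilipczuk, J.M.M. van Rooij and J.O. Wojtaszczyk, Solving connectivity problems parameterized by treewidth in single exponential time, *Proc. FOCS* (2011) 150–159.

[10] I. Dinur, Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, ECCC Report TR16-128 (2016).

[11] J. Edmonds and E.L. Johnson, Matching: a well-solved class of integer linear programs, in *Combinatorial Structures and Their Applications*, Gordon and Breach (1970) 89–92. See also A. Schrijver, *Combinatorial Optimization*, Springer (2003), Chapter 36.

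[12] S. Fiorini, M. Groß, J. Könemann and L. Sanità, Approximating weighted tree augmentation via Chvátal–Gomory cuts, *Proc. SODA* (2018) 817–831.

[13] G.N. Frederickson and J. JáJá, Approximation algorithms for several graph augmentation problems, *SIAM Journal on Computing*, **10** (1981) 270–283.

[14] R. Impagliazzo and R. Paturi, On the complexity of $k$-SAT, *Journal of Computer and System Sciences*, **62** (2001) 367–375.

[15] R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, *Journal of Computer and System Sciences*, **63** (2001) 512–530.

[16] T. Koana and S. Kumabe, A single-exponential FPT algorithm for 2-vertex-connectivity augmentation, arXiv:2608.03830 (2026).

[17] G. Kortsarz, R. Krauthgamer and J.R. Lee, Hardness of approximation for vertex-connectivity network design problems, *SIAM Journal on Computing*, **33** (2004) 704–720.

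[18] L. Lovász, On determinants, matchings, and random algorithms, *Proc. FCT* (1979) 565–574.

[19] P. Manurangsi and P. Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs, *Proc. ICALP* (2017).

[20] D. Marx, Can you beat treewidth?, *Theory of Computing*, **6** (2010) 85–112.

[21] D. Marx and L.A. Végh, Fixed-parameter algorithms for minimum-cost edge-connectivity augmentation, *ACM Transactions on Algorithms*, **11** (2015), Article 27.

[22] Z. Nutov, On the tree augmentation problem, *Proc. ESA* (2017); full version arXiv:1703.07247.

[23] C.H. Papadimitriou and M. Yannakakis, Optimization, approximation, and complexity classes, *Journal of Computer and System Sciences*, **43** (1991) 425–440.

[24] J.T. Schwartz, Fast probabilistic algorithms for verification of polynomial identities, *Journal of the ACM*, **27** (1980) 701–717.

[25] V. Traub and R. Zenklusen, Local search for weighted tree augmentation and Steiner tree, *Proc. SODA* (2022).

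[26] L.G. Valiant, Quantum circuits that can be simulated classically in polynomial time, *SIAM Journal on Computing*, **31** (2002) 1229–1254.
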